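\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf A Sharp Threshold for the Level of the Multiscale Fisher's Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiscale Fisher's independence test, MultiFIT, searches adaptively through $2\times2$ tables and then corrects for the number of tables it has visited. Each visited table has a valid $p$-value, and the procedure has therefore been understood to control its level at every sample size and dimension. We show that it does not, and we locate the point at which control is lost. Let $N$ be the number of cuboids from which the adaptive search starts. Under default tuning, the resolution-specific correction has finite-sample level $\alpha$ when $N\le(1-o(1))\log_2^2n$, while its worst-case type~I error tends to one when $(\log n)^{2+\epsilon}\le N=n^{o(1)}$. The error can tend to one even for rank-transformed equicorrelated normal data. The holistic correction has its own threshold, governed by the branching rate of the search. We then show that correcting for an explicit bound on the expected number of tables restores the level in all dimensions and under any pruning of the search. No geometric interpolation between this bound and the observed number is valid.
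\end{abstract}

\section{Introduction}

Nonparametric tests of independence between two random vectors are usually calibrated by permutation, which is expensive in large samples. Multiscale tests offer a way around this cost. Ma and Mao (2019) scan the sample space of two scalar variables with Fisher's exact test, using a factorization of the hypergeometric law into $2\times2$ tables. Gorsky and Ma (2022) extend the scan to random vectors. Since the number of tables then explodes, their procedure, MultiFIT, refines only those tables that already show some evidence of dependence. More recently, Kang et al.\ (2026) have developed a related scan for conditional independence.

The main guarantee stated for MultiFIT has two parts. Theorem~2.2 of Gorsky and Ma (we use the numbering of the arXiv version) says that selecting a table does not change its null distribution. Their Corollary~2.1 concludes that a multiple testing correction, applied to the selected tables, controls the level at any sample size. This conclusion is taken as given in the discussion by Schrab et al.\ (2022). However, the correction divides $\alpha$ by the number of selected tables, and that number is random. What, then, is the actual size of MultiFIT?

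The logical gap is familiar from two-stage testing with an independent filter (Bourgon et al., 2010). Guo and Romano (2017) obtain finite-sample control when each test statistic is independent of \emph{all} the selection statistics, and asymptotic control when the number selected concentrates around its mean. Jonker et al.\ (2024) and Yu and Guo (2026) point out that independence from a test's own filter is a weaker condition. In a different direction, Dobriban (2026) uses a Gaussian factor model to show that the Benjamini--Hochberg procedure can exceed its nominal rate. None of this work decides the question for MultiFIT, whose filters and tests are tightly constrained by the geometry of dyadic cuboids. Indeed, for two scalar variables that geometry is enough to make the resolution-specific correction valid.

We show that for random vectors the corollary is false, and that the size can approach one. We also prove finite-sample bounds showing where the procedure is safe. For the default resolution-specific procedure the two results meet, up to an arbitrarily small power of $\log n$. Finally, we give a correction that has the guarantee originally intended. It also covers the version of MultiFIT with a capped search, for which Gorsky and Ma claim no guarantee. All proofs are collected in Supplement~S1.

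\section{Method}

Section~\ref{sec:proc} recalls the procedure. Section~\ref{sec:finite} gives the finite-sample bounds and the correction, and Section~\ref{sec:fail} shows that the restrictions in these bounds are needed.

\subsection{The coarse-to-fine procedure}\label{sec:proc}

We observe $n$ i.i.d.\ copies of $(\bX,\bY)$, of dimensions $D_x$ and $D_y$, and write $D=D_x+D_y$. Each coordinate carries a nested dyadic partition. Its cut points are either fixed, as in the canonical partition of $[0,1]$, or are sample quantiles, as under the rank transform. A \emph{cuboid} is a product of one dyadic interval per coordinate, and its \emph{resolution} is the sum of the depths of these intervals. There are
\[
N_r=2^r\binom{r+D-1}{r}
\]
cuboids of resolution $r$.

Halving a cuboid $A$ along both $X_i$ and $Y_j$ gives a $2\times2$ \emph{table}. Its two-sided Fisher $p$-value is the hypergeometric probability of all outcomes no more likely than the observed one. This equals $1$ if a row or column is empty. The four \emph{children} of the table are the two halves of $A$ along $X_i$ and the two halves along $Y_j$. The table \emph{passes} if its $p$-value is below a threshold $p^*$.

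MultiFIT tests all $D_xD_y$ tables on every cuboid of resolution at most $R^*$. At each resolution $r=R^*+1,\dots,R_{\max}$, it tests all tables on the children of the tested tables that passed at resolution $r-1$. Let $M_r$ be the number of tables tested at resolution $r$, let $P_r$ be their smallest $p$-value, and put $L=R_{\max}+1$. With either Bonferroni's or Holm's adjustment, the two strategies of Gorsky and Ma reject $\bX\indep\bY$ as follows, ignoring resolutions with $M_r=0$.

\emph{Strategy I (holistic).} Reject if $\min_rP_r\le\alpha/\sum_rM_r$.

\emph{Strategy II (resolution-specific).} Reject if $P_r\le\alpha/(LM_r)$ for some $r$.

\noindent
By \emph{default tuning} we mean their choices
\[
p^*=(D_xD_y\log_2n)^{-1},\qquad R_{\max}=\lfloor\log_2(n/10)\rfloor .
\]
The \emph{size} of a procedure is the supremum of its rejection probability over all distributions with $\bX\indep\bY$. We assume $R_{\max}>R^*$ throughout.

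\subsection{Finite-sample validity and a corrected procedure}\label{sec:finite}

A table that passes creates at most $4D_xD_y$ new tables. This suggests defining
\[
q=4D_xD_y\,p^*,\qquad
m_r=\begin{cases}D_xD_yN_r,&r\le R^*,\\ D_xD_yN_{R^*}\,q^{\,r-R^*},&r>R^*.\end{cases}
\]
The first theorem shows that $m_r$ bounds the null expectation of $M_r$, and turns this into bounds on the size.

\begin{theorem}[Finite-sample bounds]\label{thm:finite}
Let $\bar q=\sum_{s=1}^{R_{\max}-R^*}q^s$. The following hold for all $n$, $D_x$ and $D_y$.
\begin{itemize}
\item[(i)] Under $\bX\indep\bY$, for each $t\ge0$, the expected number of tested tables of resolution $r$ with $p$-value at most $t$ is at most $t\,m_r$.
\item[(ii)] Strategy I has size at most $\alpha(1+\bar q)$.
\item[(iii)] Strategy II has size at most $\alpha(R^*+1+N_{R^*}\bar q/4)/L$. In particular, with the default $p^*$ and $n>16$, it has size at most $\alpha$ whenever
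\begin{equation}\label{eq:safe}
N_{R^*}\le(R_{\max}-R^*)(\log_2n-4).
\end{equation}
\item[(iv)] If $D_x=D_y=1$, Strategy II has size at most $\alpha$ for every tuning.
\end{itemize}
\end{theorem}

Part (i) suggests replacing the observed count by $m_r$. Comparing a selected count with its expectation is a known device in two-stage testing (Bourgon et al., 2010; Guo and Romano, 2017, Section~6). Here the bound on the expectation is distribution-free at every depth of the search.

\begin{corollary}[Corrected procedure]\label{cor:fix}
Fix weights $w_r\ge0$ that sum to one. The test that rejects when $P_r\le w_r\alpha/m_r$ for some $r$ has size at most $\alpha$ for every sample size, dimension and tuning. This remains true if the search is pruned or stopped by any data-dependent rule.
\end{corollary}

\subsection{Large-sample failure of level control}\label{sec:fail}

With default tuning and fixed $R^*$, the right side of \eqref{eq:safe} is $(1-o(1))\log_2^2n$. One might suspect that this restriction is an artifact of a union bound. Our main result shows that the exponent $2$ cannot be increased.

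\begin{theorem}[Sharp threshold]\label{thm:sharp}
Fix $R^*\ge1$, $\epsilon>0$ and $\alpha\in(0,1)$. Use default tuning and the canonical partitions. Let $D_y=1$ and $D_x=n^{o(1)}$, and suppose that
\[
N_{R^*}\ge(\log n)^{2+\epsilon}.
\]
Then the size of Strategy II tends to $1$ as $n\to\infty$.
\end{theorem}

Since $N_{R^*}\asymp D^{R^*}$, the critical dimension is $(\log n)^{2/R^*+o(1)}$. The distributions that attain it have binary coordinates and are built for the purpose. The failure itself occurs in much more ordinary models. Write $d=D_x$ and consider
\begin{equation}\label{eq:model}
X_k=\lambda_kU+(1-\lambda_k^2)^{1/2}\xi_k,\qquad
\lambda_k=\begin{cases}\beta_1\sqrt\rho,&k\le d/2,\\ \beta_2\sqrt\rho,&k>d/2,\end{cases}
\end{equation}
where $U,\xi_1,\dots,\xi_d$ and the scalar $Y$ are independent standard normal variables. For $\beta_1=\beta_2=1$, the vector $\bX$ is equicorrelated with correlation $\rho$. In all statements about this model, the cut points may be either the population or the sample dyadic quantiles.

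\begin{theorem}[One-factor normal data]\label{thm:gauss}
Fix $r=R^*\ge0$, $\gamma\in(0,r+1)$ and $\beta_1,\beta_2,\epsilon>0$, and put
\[
\beta=\min(\beta_1,\beta_2),\qquad
\Delta=\Bigl(\beta_1\sqrt\gamma-\beta_2\sqrt{(r+2-\gamma)/2}\Bigr)^2 .
\]
There is $\rho_0>0$ with the following property. Suppose that $d\to\infty$, $d=n^{o(1)}$, $p^*=d^{-\gamma+o(1)}$, $\rho=\rho_n\le\rho_0$, and $\Lambda:=2^{1-r}\pi^{-1}\rho\log d\to\infty$. Then under \eqref{eq:model}, with probability tending to one, $M_{r+1}>0$ and
\[
M_{r+1}\le m_{r+1}\,e^{-(\gamma\beta^2-\epsilon)\Lambda},\qquad
P_{r+1}\le m_{r+1}^{-1}\,e^{(\Delta+\epsilon)\Lambda}.
\]
\end{theorem}

\emph{Sketch of proof.} The standardized statistics of a table and of a table on one of its children are uncorrelated, as the theorem of Gorsky and Ma requires. Each is the sum of a part due to the common factor and a residual. The common parts are correlated, so the residuals are correlated with the opposite sign. The expectation of $M_{r+1}$ is dominated by rare samples in which the common part is large and very many tables pass together. In a typical sample far fewer tables pass, and they do so because their residuals are large. A large residual in the parent pushes the child's statistic into a tail. Thus the correction is mild in exactly those samples where the selected $p$-values are biased. A truncated second moment argument shows that such a parent and child exist with high probability.

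\begin{corollary}\label{cor:gauss}
Let $D_y=1$, $d=D_x\to\infty$ and $d=n^{o(1)}$, and fix $\alpha\in(0,1)$ and $R^*$. In (i) and (ii), use default tuning and assume $\log d/\log\log n\to\infty$.
\begin{itemize}
\item[(i)] Let $1\le R^*\le6$. For equicorrelated normal $\bX$ with any sufficiently small fixed $\rho>0$, and an independent normal $Y$, Strategy II rejects with probability tending to $1$.
\item[(ii)] Let $R^*\ge1$ and $\eta\in(0,1]$. The test that rejects when $P_r\le\alpha/(LM_r^\eta m_r^{1-\eta})$ for some $r$ has size tending to $1$.
\item[(iii)] Let $R_{\max}=R^*+1$ and $p^*=d^{-\gamma+o(1)}$ with $0<\gamma<R^*+1$. The size of Strategy I is at most $\alpha+o(1)$ if $q\to0$, and tends to $1$ if $q\to\infty$, however slowly.
\end{itemize}
\end{corollary}

The endpoint $\eta=0$ in (ii) is the corrected procedure, so it is the only member of this family that is valid in general.

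\subsection{Practical considerations}

With the default $p^*$ and $n>16$, Strategy I has size at most $\alpha/(1-4/\log_2n)$, so a small reduction of the nominal level makes it valid. This protection can be lost if $p^*$ is much larger than $1/(D_xD_y)$.

The correction in Corollary~\ref{cor:fix} needs no extra computation. With $w_r=1/L$ it agrees with Strategy II at the exhaustive resolutions. At the other resolutions its cutoff is stricter when $M_r<m_r$ and more generous when $M_r>m_r$, as happens when dependence makes many tables pass. One may also keep only a fixed number of the most significant cuboids at each adaptive resolution. For fixed $D$ and $R^*$ and the default $R_{\max}$, this gives a test with finite-sample level $\alpha$ and worst-case running time $O(n\log n)$.

\section{Examples}

\subsection{Large samples in moderate dimension}

The flow cytometry data of Gorsky and Ma have $n=353{,}586$ and $D=8$. Under default tuning with $R^*=2$, we have $N_2=144$, while the right side of \eqref{eq:safe} exceeds $187$. Strategy II is therefore valid in that setting. With $R^*=1$ and the same $n$, it is valid for every $D\le101$.

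\subsection{Equicorrelated normal data with correlation one half}

The phenomenon is not confined to weak correlation. At $\rho=1/2$ the relevant covariances are rational, which allows an explicit statement.

\begin{theorem}\label{thm:half}
Let $\bX$ be equicorrelated normal with correlation $1/2$, and let $Y$ be an independent normal variable. Use $R^*=1$ and default tuning, with population or sample quantiles. If $(\log n)^8\le D_x=n^{o(1)}$, then for every $\alpha\in(0,1)$ Strategy II rejects with probability tending to $1$.
\end{theorem}

\section{Conclusion}

The $p$-value of each table selected by MultiFIT is valid, but the number of selected tables is not in general a valid Bonferroni factor. Under default tuning the resolution-specific procedure holds its level up to about $\log^2n$ starting cuboids, and can lose it completely just beyond. Replacing the observed count by $m_r$ removes the restriction.

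Our negative results are asymptotic, and they do not say that the inflation is visible in the dimensions of the published simulations. We have not determined the exact threshold within the class of normal distributions, or whether Strategy I with default tuning can exceed $\alpha$ by part of the small factor that our bound allows.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bolthausen, E. and Kistler, N. (2006). On a nonhierarchical version of the generalized random energy model. \emph{Ann. Appl. Probab.}, 16:1--14.
\item Bourgon, R., Gentleman, R., and Huber, W. (2010). Independent filtering increases detection power for high-throughput experiments. \emph{Proc. Natl. Acad. Sci.}, 107:9546--9551.
\item Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.
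\item Gorsky, S. and Ma, L. (2022). Multi-scale Fisher's independence test for multivariate dependence. \emph{Biometrika}, 109:569--587. arXiv:1806.06777.
\item Guo, W. and Romano, J. P. (2017). Analysis of error control in large scale two-stage multiple hypothesis testing. arXiv:1703.06336.
\item Jonker, M. A., van Schijndel, L., and Cator, E. (2024). Two-stage testing in a high dimensional setting. arXiv:2406.17466.
\item Kang, G., Mao, J., and Ma, L. (2026). Multiscale Cochran--Mantel--Haenszel scanning for conditional dependency. arXiv:2604.19177.
\item Ma, L. and Mao, J. (2019). Fisher exact scanning for dependency. \emph{J. Amer. Statist. Assoc.}, 114:245--258.
\item Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{J. Combin. Theory Ser. A}, 77:279--303.
\item Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}. Cambridge University Press.
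\item Schrab, A., Jitkrittum, W., Szab\'o, Z., Sejdinovic, D., and Gretton, A. (2022). Discussion of `Multi-scale Fisher's independence test for multivariate dependence'. \emph{Biometrika}, 109:597--603.
\item Yu, L. and Guo, W. (2026). Screening-guided multiple testing for strong familywise error control. arXiv:2612.31759.
\end{list}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material}
\section{Technical proofs}

We first prove three lemmas and then the results in the order stated. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $[k]=\{1,\dots,k\}$. The abbreviation w.h.p.\ means with probability tending to one. The null hypothesis holds throughout.

The first lemma is a variant of Theorem~2.2 of Gorsky and Ma (2022), with a direct proof. For a cuboid $A$, let $I_A$ be the set of indices of the observations in $A$. Let $\mathcal G_A$ be the $\sigma$-algebra generated by the $\bX$-sample, the multiset of $\bY$-values, the set $I_A$, and the values $\bY_h$ for $h\notin I_A$.

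\begin{lemma}\label{lem:cond}
The $p$-value $p$ of any table on $A$ satisfies $\Pr(p\le t\mid\mathcal G_A)\le t$ for every $\mathcal G_A$-measurable $t\ge0$. Any table that has a child containing $A$ is $\mathcal G_A$-measurable. If $D_x=D_y=1$, so is every table of lower resolution than $A$.
\end{lemma}

\begin{proof}
Given the $\bX$-sample and the multiset of $\bY$-values, all cut points are fixed and the $\bY$-values are in uniformly random order. Since $A$ is a product set, permuting the $\bY$-values within $I_A$ leaves $I_A$ unchanged. Hence, given $\mathcal G_A$, the values within $I_A$ are in uniformly random order, and each table on $A$ is hypergeometric with known margins. This proves the first claim.

Suppose that $A$ lies in a child of some table. If this child is a half along $X_i$, the block of an observation in $A$ is determined by its $\bY$-value. If it is a half along $Y_j$, the block is determined by its $\bX$-value. In both cases the four counts are unchanged by permutations within $I_A$, so they are $\mathcal G_A$-measurable.

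In the bivariate case, a cuboid $B$ of lower resolution has smaller depth than $A$ in one of the two coordinates. Each half of its interval in that coordinate either contains the interval of $A$ or is disjoint from it. For an observation in $A$, membership in a block of $B$ therefore depends only on the other coordinate, and the same argument applies.
\end{proof}

Now let $D_y=1$, and consider a table on a cuboid that has not been split along $Y$. Let $E_0,E_1$ be its two halves in $\bX$-space, with probabilities $e_0,e_1>0$. Its \emph{contrast} is the function
\[
f=\Bigl(\frac{e_0e_1}{e_0+e_1}\Bigr)^{1/2}\Bigl(\frac{\mathbf 1_{E_1}}{e_1}-\frac{\mathbf 1_{E_0}}{e_0}\Bigr),
\]
which has mean $0$ and $L^2$ norm $1$. Let $G$ denote an isonormal process on the $L^2$ space of $\bX$ and any latent variables. That is, $G$ is linear, centered and Gaussian, with $\E G(f)G(g)=\E fg$.

\begin{lemma}\label{lem:approx}
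Suppose the first split of $Y$ has probability $1/2$ on each side. Take a deterministic family of $n^{o(1)}$ tables as above, with $e_0,e_1\ge n^{-o(1)}$ uniformly. The data can be coupled with $G$ so that w.h.p., for all tables in the family,
\[
\bigl|p-2\bar\Phi(|G(f)|)\bigr|\le n^{-1/8}.
\]
If the margins are continuous and each table uses only median splits of a bounded number of coordinates, the same holds when the tables are formed with sample medians.
\end{lemma}

\begin{proof}
Let $\varepsilon_h=\pm1$ record the side of $Y_h$. Let $n_a$ be the number of observations in $E_a$, let $s_a$ be the sum of their signs, and put $n_+=n_0+n_1$ and $s_+=s_0+s_1$. The standardized hypergeometric count is
\[
z=\Bigl(\frac{s_1}{n_1}-\frac{s_0}{n_0}\Bigr)
\Bigl(\frac{n_0n_1}{n_+}\cdot\frac{1-1/n_+}{1-s_+^2/n_+^2}\Bigr)^{1/2}.
\]
By Hoeffding's inequality, w.h.p.\ both $|n_a-ne_a|$ and $|s_a|$ are at most $n^{1/2+o(1)}$ for all tables. The hypergeometric standard deviation is then $\sigma=n^{1/2-o(1)}$, and
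\begin{equation}\label{eq:lin}
\Bigl|z-n^{-1/2}\sum_hf(\bX_h)\varepsilon_h\Bigr|\le n^{-1/4+o(1)}.
\end{equation}

Passing to a sample median moves at most $n^{1/2+o(1)}$ observations across a cut. For the $\bX$-medians, the moved observations are chosen independently of the signs, so $s_a$ changes by at most $n^{1/4+o(1)}$. For the $Y$-median, condition on the $\bX$-sample and the multiset of $Y$-values. A uniformly random set of $K\le n^{1/2+o(1)}$ signs is then flipped, all in one direction. By Hoeffding's inequality for sampling without replacement, $s_a$ changes by $\pm2Kn_a/n$ up to an error $n^{1/4+o(1)}$. The main terms cancel in $s_1/n_1-s_0/n_0$, so \eqref{eq:lin} still holds.

We next use Yurinskii's coupling (Pollard, 2002, Chapter~10). Consider a sum of independent centered vectors in $\mathbb R^k$ whose Euclidean norms have third moments totaling $\mu_3$, and let $B=\mu_3k\delta^{-3}$. The sum can be coupled to within $3\delta$ of a centered normal vector with the same covariance, except with probability $O(B(1+|\log B|/k))$. For the sums in \eqref{eq:lin} we have $k=n^{o(1)}$ and $\mu_3=n^{-1/2+o(1)}$. Taking $\delta=n^{-1/7}$ gives $\max|z-G(f)|=O(n^{-1/7})$ w.h.p.

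Finally, a hypergeometric variable is distributed as a sum of independent Bernoulli variables. For such a sum, the standardized distribution function is uniformly within $C/\sigma$ of $\Phi$, and $\sigma$ times the mass at a point with standardized value $\zeta$ is within $C/\sigma$ of $\phi(\zeta)$, for an absolute constant $C$ (Pitman, 1997). Hence, with $Z$ standard normal, $p$ lies within $O(1/\sigma)$ of the interval between the two numbers $\Pr\{\phi(Z)\le\phi(z)\pm2C/\sigma\}$. The variable $\phi(Z)$ has density $2/x$ at the point $\phi(x)$, $x>0$. Splitting at $|Z|=\sqrt\delta$ shows that it gives mass $O(\sqrt\delta)$ to any interval of length $\delta$. Therefore $p=2\bar\Phi(|z|)+O(\sigma^{-1/2})$, which completes the proof.
\end{proof}

Every cutoff used below is $n^{-o(1)}$, so the error $n^{-1/8}$ is negligible relative to it. We write $u=(2\log d)^{1/2}$ and use $2\bar\Phi(x)\asymp x^{-1}e^{-x^2/2}$ for $x\ge1$. In particular, $2\bar\Phi(xu)=d^{-x^2+o(1)}$ for fixed $x>0$.

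The last lemma concerns model \eqref{eq:model}. Let $x_k=\operatorname{sign}X_k$. These signs are independent given $U$. For a function $f$, put $f^0=\E(f\mid U)$ and $\tilde f=f-f^0$.

Choose disjoint sets $I_1,\dots,I_{r+2}$ of coordinates, each of size $\asymp d$. Take $I_{r+2}$ within the second group of \eqref{eq:model} and the others within the first. For $v\in I_1\times\dots\times I_{r+2}$, define two functions:
\begin{itemize}
\item $f_v$ is the contrast on $\{x_{v_1}=\dots=x_{v_r}=1\}$ along $v_{r+1}$;
\item $g_v$ is \emph{minus} the contrast on its child $\{x_{v_1}=\dots=x_{v_{r+1}}=1\}$ along $v_{r+2}$.
\end{itemize}
In each case $E_1$ is the upper half. The two functions are orthogonal, because $f_v$ is constant on the support of $g_v$. Let $\psi_v=(\tilde f_v,\tilde g_v)'$, and for $T\subseteq[r+2]$ let
\[
\psi_{v,T}=\E\bigl(\psi_v\mid U,(x_{v_a})_{a\in T}\bigr),\qquad
\Sigma_T=\E\,\psi_{v,T}\psi_{v,T}',\qquad \Sigma=\Sigma_{[r+2]}.
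\]
These matrices do not depend on $v$. The proof below is the truncated second moment method used for random energy models; see Bolthausen and Kistler (2006).

\begin{lemma}\label{lem:second}
Let $\theta=\theta_n\in\mathbb R^2$ be bounded, and put $Q_T=\theta'\Sigma_T\theta$ and $Q=\theta'\Sigma\theta$. Suppose that $\Sigma^{-1}$ is bounded, that $d^{\,r+2-Q}/\log d\to\infty$, and that for some fixed $c>0$,
\[
Q_T\le|T|-c\quad\text{for all nonempty }T\subsetneq[r+2].
\]
Then w.h.p.\ some $v$ satisfies $G(\psi_v)\ge u\Sigma\theta$ in both coordinates.
\end{lemma}

\begin{proof}
Put $W_v=\theta'G(\psi_v)$ and $W_{v,T}=\theta'G(\psi_{v,T})$. Let $F_v$ be the event that
\[
G(\psi_v)\in u\Sigma\theta+[0,1/u]^2
\quad\text{and}\quad W_{v,T}\le u(Q_T+c/4)\ \text{ for all nonempty proper }T.
\]
The normal density on this square is of order $e^{-u^2Q/2}=d^{-Q}$. Given any value of $G(\psi_v)$ in the square, $W_{v,T}$ is normal with mean $uQ_T+O(1/u)$ and bounded variance. The additional constraints thus have conditional probability tending to one, and $\Pr(F_v)\asymp d^{-Q}/\log d$. The number $K$ of events $F_v$ that occur therefore has $\E K\to\infty$.

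Suppose that $v$ and $v'$ agree exactly in the positions $T$. If $T$ is empty, conditional independence given $U$ makes $\psi_v$ and $\psi_{v'}$, and all their projections, orthogonal. Then $F_v$ and $F_{v'}$ are independent.

If $T$ is nonempty and proper, then $W_{v,T}=W_{v',T}$, and the variables $W_{v,T}$, $W_v-W_{v,T}$ and $W_{v'}-W_{v,T}$ are uncorrelated. Their sum has variance $2Q-Q_T$. On $F_v\cap F_{v'}$ it is at least $u(2Q-Q_T-c/4)-O(1/u)$. The exponential Markov inequality with parameter $u$ gives
\[
\Pr(F_v\cap F_{v'})=O\bigl(d^{-2Q+Q_T+c/2}\bigr).
\]
There are $O(d^{\,2(r+2)-|T|})$ such pairs. Hence
\[
\operatorname{Var}K/(\E K)^2\le1/\E K+O(d^{-c/2}\log^2d)\to0,
\]
and $K>0$ w.h.p.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:finite}.}
For $r\le R^*$, part (i) follows at once from Lemma~\ref{lem:cond}. For $r=R^*+s$, call a sequence of tables $T_0,\dots,T_s$ a \emph{lineage} if $T_0$ has resolution $R^*$ and each later table is on a child of its predecessor. There are $m_{R^*}(4D_xD_y)^s$ lineages. Every tested table of resolution $r$ ends a lineage whose earlier tables all pass.

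If $T_a$ is on the cuboid $A$, then $A$ lies in a child of each earlier table, so those tables are $\mathcal G_A$-measurable. Conditioning successively for $a=s,s-1,\dots,0$ gives
\[
\Pr(T_0,\dots,T_{s-1}\text{ pass and }T_s\text{ has $p$-value}\le t)\le(p^*)^s\,t .
\]
Summing over lineages proves (i).

For (ii), the total count is at least $m_+=\sum_{r\le R^*}m_r$. Rejection therefore requires a tested $p$-value at most $\alpha/m_+$. By (i), this has probability at most $\alpha\sum_rm_r/m_+\le\alpha(1+\bar q)$.

For (iii), each exhaustive resolution contributes at most $\alpha/L$. At resolution $r=R^*+s$, a nonzero $M_r$ is at least $4D_xD_y$. By (i), this resolution contributes at most $\alpha m_r/(4LD_xD_y)=\alpha N_{R^*}q^s/(4L)$. For the default $p^*$ we have $\bar q\le4/(\log_2n-4)$, so \eqref{eq:safe} makes the total at most $\alpha$.

For (iv), let $A$ have resolution $r$. By Lemma~\ref{lem:cond}, both $M_r$ and the event that $A$ is tested are $\mathcal G_A$-measurable. The probability of rejection at resolution $r$ is thus at most
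\[
\sum_A\E\bigl[\mathbf 1(A\text{ is tested})\,\alpha/(LM_r)\bigr]\le\alpha/L.
\]
Summing over $r$ completes the proof.\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:fix}.}
Apply Theorem~\ref{thm:finite}(i) with $t=w_r\alpha/m_r$ and sum over $r$. Pruning removes tables and leaves the cutoffs unchanged, so it can only shrink the rejection event.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
Write $r=R^*$. Since $N_r\asymp D_x^r$, we have $1/p^*=O(D_x^{1+r/(2+\epsilon)})$. Fix $\gamma$ with
\[
\max\Bigl\{\frac{r+1}2,\ 1+\frac r{2+\epsilon}\Bigr\}<\gamma<\frac{r+2}2 .
\]
In this proof only, let $d=\lfloor(p^*)^{-1/\gamma}\rfloor$. Then $d\to\infty$, $d=o(D_x)$ and $p^*=d^{-\gamma+o(1)}$. Since $2\gamma<r+2$, we can fix $\delta>0$ so small that
\begin{equation}\label{eq:delta}
c:=\frac{\gamma}{r+1-\delta}<1,\qquad \gamma+\delta+c(r+1)<r+2 .
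\end{equation}

\emph{Step 1: the distribution.}
Every coordinate takes values in $\{0,1/2\}$, which we read as bits $0$ and $1$. Let $Y$ be a fair bit independent of $\bX$. The vector $\bX$ has $r+2$ blocks of $d$ active bits, and its other coordinates are constant. Call the first $r+1$ blocks \emph{address blocks} and the last the \emph{test block}. The law of $\bX$ is the normalized mixture of the following components, whose supports are disjoint for large $d$.
\begin{itemize}
\item The atom $O$ has all active bits equal to $1$. Its weight is $1-c$.
\item For each $l\in[d]^{r+1}$, the component $B_l$ has weight $c$. In address block $a$, only bit $l_a$ equals $1$. The test bits are independent, each equal to $0$ with probability $\nu=(r+1)/(r+2)$.
\item A \emph{reference atom} is a pattern that vanishes on at least one address block and is obtained from a blockwise constant background $b\in\{0,1\}^{r+2}$ by flipping a set $S$ of at most $(r+1)/2$ bits. Its \emph{class} is $(|S|,b)$. List the $J=O(1)$ classes by increasing $|S|$, breaking ties in a fixed way. Each atom in the $j$th class has weight $d^{(r+2)(J+1-j)}$.
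\end{itemize}
There are $O(d^{(r+1)/2})$ reference atoms. Their role is to keep unwanted tables from passing.

\emph{Step 2: the cells.}
A \emph{cell} is a set that prescribes at most $r+1$ active bits. It is \emph{special} if it prescribes a $1$ in every address block. Up to null sets, the special cells are $C_l=O\cup B_l$, and each has weight $1$.

Every other cell contains a reference atom. To see this, take background $0$ on an address block with no prescribed $1$, take a majority prescribed value on each other block, and flip the prescribed bits that disagree.

For a background $b$, let $S_b$ be the set of prescribed bits that disagree with $b$. If the cell contains a reference atom $(b,S)$, then $S\supseteq S_b$, and $(b,S_b)$ is also a reference atom in the cell. Hence the heaviest reference atom in the cell has the form $(b,S_b)$ and is the only one of its class there. Successive classes differ in weight by the factor $d^{r+2}$, and $O$ and the $B_l$ have total weight at most $d^{r+1}+1$. This atom therefore carries a fraction $1-O(1/d)$ of the mass of the cell.

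\emph{Step 3: few tables pass.}
For a set $E$ of positive probability, put $Z(E)=G(\mathbf 1_E)/\Pr(E)^{1/2}$. Consider a table of resolution $r$. Its $p$-value is $1$ if its cuboid is null or has been split along $Y$, or if its $X$-split uses a constant or previously split coordinate. Otherwise its halves are two cells that differ in one prescribed bit. All cells have probability at least $d^{-O(1)}=n^{-o(1)}$, so Lemma~\ref{lem:approx} applies to these tables, together with those in Step~4.

If neither half is special, their heaviest atoms belong to different classes. Indeed, if the backgrounds agree, the two sets $S_b$ differ in size by one. The contrast is then within $O(d^{-1/2})$ in $L^2$ of $\pm\mathbf 1_\omega/\Pr(\omega)^{1/2}$, where $\omega$ is the lighter of the two atoms. If one half is $C_l$, the other is not special, and the same holds with $C_l$ in place of $\omega$. There are $O(d^{r+1})$ distinct contrasts. Thus w.h.p., uniformly over the tables, $|G(f)|$ equals $|Z(\omega)|+o(1)$ or $|Z(C_l)|+o(1)$, respectively.

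Passing requires $|G(f)|\ge(\sqrt\gamma-o(1))u$. Over the reference atoms, w.h.p.
\[
\max_\omega|Z(\omega)|\le\bigl(\sqrt{(r+1)/2}+o(1)\bigr)u .
\]
Since $\gamma>(r+1)/2$, only tables with a special half can pass. For these,
\[
Z(C_l)=\sqrt{1-c}\,Z(O)+\sqrt c\,Z(B_l),
\]
where $Z(O)$ and the $Z(B_l)$ are independent standard normal variables. Passing therefore requires $|Z(B_l)|\ge(\sqrt{r+1-\delta}-o(1))u$. By Markov's inequality, w.h.p.\ at most $d^{\delta+o(1)}$ indices $l$ satisfy this. Each $C_l$ is a half of exactly $r+1$ tables of resolution $r$. As $L\le\log_2n$, we obtain
\begin{equation}\label{eq:few}
LM_{r+1}\le4(r+1)D_x(\log_2n)\,d^{\delta+o(1)}=d^{\gamma+\delta+o(1)} .
\end{equation}

\emph{Step 4: one tested table is highly significant.}
Let $l$ maximize $Z(B_l)$. Then, in probability,
\[
Z(B_l)/u\to\sqrt{r+1},\qquad Z(C_l)/u\to\sqrt{c(r+1)}>\sqrt\gamma .
\]
So w.h.p.\ the cuboid corresponding to $C_l$ is tested.

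Its table along test bit $k$ has the half $E_{lk}=B_l\cap\{\text{test bit }k=0\}$, whose relative mass in $C_l$ is $h=c\nu$. By independence of the test bits,
\[
Z(E_{lk})=\sqrt\nu\,Z(B_l)+\sqrt{1-\nu}\,V_{lk},
\]
where the array $(V_{lk})$ is i.i.d.\ standard normal and independent of $Z(O)$ and all the $Z(B_l)$. Choose $k$ to maximize $V_{lk}$. Then $V_{lk}/u\to1$, so
\[
Z(E_{lk})/u\to\frac{r+1}{\sqrt{r+2}}+\frac1{\sqrt{r+2}}=\sqrt{r+2}.
\]
Since $c(r+1)=h(r+2)$, the contrast $f$ of this table satisfies
\[
\frac{|G(f)|}u=\frac{|Z(E_{lk})-\sqrt h\,Z(C_l)|}{u\sqrt{1-h}}\to\sqrt{(r+2)(1-h)} .
\]
Thus $P_{r+1}\le d^{-(r+2)+c(r+1)+o(1)}$ w.h.p. By \eqref{eq:delta} and \eqref{eq:few}, $LM_{r+1}P_{r+1}\to0$ in probability, and Strategy II rejects w.h.p.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:gauss}.}
Put $\kappa=2^{1-r}\rho/\pi$, so that $\Lambda=\kappa\log d$, and note that $m_{r+1}\asymp d^{r+2}p^*$. Implied constants do not depend on $n$ or on $\rho\le\rho_0$.

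Call a table \emph{generic} if its cuboid comes from one split on each of several distinct $X$-coordinates and its own $X$-split uses a further coordinate. All but $O(d^r)$ tables of resolution $r$ are generic. We apply Lemma~\ref{lem:approx} to the generic tables of resolutions $r$ and $r+1$.

\emph{Step 1: the common parts.}
In every $L^p$ with $p<\infty$,
\[
S_k:=\E(x_k\mid U)=2\Phi\bigl(\lambda_kU/(1-\lambda_k^2)^{1/2}\bigr)-1=\sqrt{2/\pi}\,\lambda_kU+O(\rho^{3/2}).
\]
Consider a generic table along coordinate $k$ on a set $A$ that prescribes $j$ signs. Its contrast is $f=\mathbf 1_A(x_k-\mu)/\{\Pr(A)(1-\mu^2)\}^{1/2}$, where $\mu=\E(x_k\mid A)$. Now $\Pr(A\mid U)$ is a product of $j$ factors $(1\pm S_a)/2$, and $\E S_a=0$. Hence $\Pr(A)=2^{-j}+O(\rho)$, $\mu=O(\rho)$, and
\begin{equation}\label{eq:common}
f^0=2^{-j/2}\sqrt{2/\pi}\,\lambda_kU+O(\rho)\quad\text{in }L^2 .
\end{equation}
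Only a bounded number of distinct functions $f^0$ occur, so $\max|G(f^0)|=O_P(\sqrt\rho)=O_P(\sqrt\Lambda/u)$.

Let $p'=m_{r+1}^{-1}e^{(\Delta+\epsilon)\Lambda}$, define $\tau,\tau'$ by $2\bar\Phi(\tau)=p^*$ and $2\bar\Phi(\tau')=p'$, and put $b=\Lambda^{3/4}/u$. For small $\rho_0$, both $\tau$ and $\tau'$ are of order $u$. Changing either cutoff by a factor $2$ moves its quantile by $O(1/u)=o(b)$, and $\sqrt\Lambda/u=o(b)$. Therefore w.h.p.\ the following hold for all the generic tables:
\begin{itemize}
\item a table passes only if $|G(\tilde f)|\ge\tau-b$;
\item it passes if $|G(\tilde f)|\ge\tau+b$;
\item its $p$-value is at most $p'$ if $|G(\tilde f)|\ge\tau'+b$.
\end{itemize}
Note also that $b=o(u)$ and $ub=o(\Lambda)$.

\emph{Step 2: the count.}
At resolution $r$, \eqref{eq:common} gives $\operatorname{Var}G(\tilde f)=1-\|f^0\|^2\le1-a$, where $a=(\beta^2-O(\sqrt\rho))\kappa$. Hence
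\[
\Pr(|G(\tilde f)|\ge\tau-b)\le\frac Cu\,e^{-(1+a)(\tau-b)^2/2}
\le p^*e^{-(\gamma\beta^2-O(\sqrt\rho)-o(1))\Lambda}.
\]
There are $O(d^{r+1})$ generic tables, and each passing table creates at most $4d$ tables. By Lemma~\ref{lem:cond}, the non-generic tables create $O(d^{r+1}p^*)=O(m_{r+1}/d)$ tables in expectation. For small $\rho_0$ we have $1/d\le e^{-\gamma\beta^2\Lambda}$, and the $O(\sqrt\rho)$ term is below $\epsilon/2$. Markov's inequality now gives the bound on $M_{r+1}$.

\emph{Step 3: the smallest $p$-value.}
We apply Lemma~\ref{lem:second} with $\theta=\Sigma^{-1}z$, where
\[
z=u^{-1}(\tau+b,\ \tau'+b)'=\bigl(\sqrt\gamma,\ \sqrt{r+2-\gamma}\bigr)'+O(\rho)+o(1).
\]
Since $f_v$ and $g_v$ are orthonormal, $\Sigma=I-\Gamma$, where $\Gamma=O(\rho)$ is the Gram matrix of $(f_v^0,g_v^0)$. By \eqref{eq:common},
\[
f_v^0=\beta_1\sqrt\kappa\,U+O(\rho),\qquad g_v^0=-\beta_2\sqrt{\kappa/2}\,U+O(\rho).
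\]
Therefore
\[
Q=z'\Sigma^{-1}z=|z|^2+z'\Gamma z+O(\rho^2)=|z|^2+\kappa\bigl(\Delta+O(\sqrt\rho)+o(1)\bigr).
\]
The normal tail estimate gives $d^{-|z|^2}/\log d=p^*p'e^{o(\Lambda)}$. Consequently, for small $\rho_0$,
\[
d^{\,r+2-Q}/\log d=e^{(\epsilon+O(\sqrt\rho)+o(1))\Lambda}\to\infty .
\]

It remains to bound $Q_T$. It is within $O(\sqrt\rho)+o(1)$ of its value for independent fair signs and $\theta=(\sqrt\gamma,\sqrt{r+2-\gamma})'$, so it suffices to check that $Q_T<|T|$ in that case. Taking $v_a=a$ for notation, we then have
\[
f_v=2^{-r/2}x_{r+1}\prod_{a\le r}(1+x_a),\qquad
g_v=-2^{-(r+1)/2}x_{r+2}\prod_{a\le r+1}(1+x_a).
\]
These have no monomial in common, and conditioning retains exactly the monomials supported in $T$. Let $j=|T\cap[r]|$. If $T$ contains neither $r+1$ nor $r+2$, then $Q_T=0$. If it contains exactly one of them, then $Q_T$ equals $\gamma2^{j-r}$ or $(r+2-\gamma)2^{j-r-1}$. Both are less than $(r+1)2^{j-r}\le j+1=|T|$. If $T$ is proper and contains both, then $j<r$ and $Q_T=(r+2)2^{j-r}<j+2=|T|$.

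By Lemma~\ref{lem:second}, w.h.p.\ some $v$ has $G(\tilde f_v)\ge\tau+b$ and $G(\tilde g_v)\ge\tau'+b$. The first table passes, so the second is tested, and its $p$-value is at most $p'$.\hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:gauss}.}
Write $r=R^*$. In (i) and (ii) we have $\gamma=1$ and $L=d^{o(1)}$, and a fixed $\rho$ gives $\Lambda\asymp\log d$.

For (i), take $\beta_1=\beta_2=1$. Then $\Delta=(1-\sqrt{(r+1)/2})^2<1$ for $r\le6$. With $2\epsilon<1-\Delta$, Theorem~\ref{thm:gauss} gives w.h.p.
\[
LM_{r+1}P_{r+1}\le Le^{-(1-\Delta-2\epsilon)\Lambda}\to0 .
\]

For (ii) and (iii), take $\beta_2=1$ and $\beta_1^2=(r+2-\gamma)/(2\gamma)$, so that $\Delta=0$. In (ii), choose $\epsilon$ with $\epsilon<\eta(\beta^2-\epsilon)$ and fix $\rho\le\rho_0$. Then w.h.p.
\[
LM_{r+1}^\eta m_{r+1}^{1-\eta}P_{r+1}\le Le^{-(\eta(\beta^2-\epsilon)-\epsilon)\Lambda}\to0 .
\]

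In (iii), the case $q\to0$ is Theorem~\ref{thm:finite}(ii). If $q\to\infty$, choose $\rho_n$ so that $\Lambda=\sqrt{\log q}$. Since $q\le4d$, we have $\rho_n\to0$. The exhaustive resolutions contain at most $(r+1)m_{r+1}/q$ tables. With $2\epsilon<\gamma\beta^2$, we obtain w.h.p.
\[
P_{r+1}\sum_sM_s\le(r+1)q^{-1}e^{\epsilon\Lambda}+e^{-(\gamma\beta^2-2\epsilon)\Lambda}\to0,
\]
so Strategy I rejects w.h.p.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:half}.}
Here $d=D_x$, $r=1$, and $V=\Phi(U)$ is uniform on $[0,1]$. Given $V$, the bits $y_a=(1+x_{v_a})/2$ are i.i.d.\ Bernoulli$(V)$, and
\[
f_v=3y_1(y_2-2/3),\qquad g_v=-4y_1y_2(y_3-3/4).
\]
Conditioning on $U$ and the bits in $T$ replaces every other bit by $V$. From $\E V^j=1/(j+1)$ we get
\[
\|f_v^0\|^2=2/15,\qquad \E f_v^0g_v^0=-1/10,\qquad \|g_v^0\|^2=3/35 .
\]
Subtracting these from the corresponding moments of the projections gives the entries of $\Sigma_T$ below. The last column uses $\theta=(16/15,\,137/100)'$.
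\[
\begin{array}{ccccc}
\toprule
T&(\Sigma_T)_{11}&(\Sigma_T)_{12}&(\Sigma_T)_{22}&Q_T\text{ is less than}\\
\midrule
\{1\}&7/60&-1/20&13/420&0.05\\
\{2\}&9/20&1/20&13/420&0.72\\
\{3\}&0&0&8/21&0.72\\
\{1,2\}&13/15&1/10&4/35&1.50\\
\{1,3\}&7/60&-1/20&79/140&1.05\\
\{2,3\}&9/20&1/20&79/140&1.72\\
\{1,2,3\}&13/15&1/10&32/35&2.995\\
\bottomrule
\end{array}
\]

Write $p^*=d^{-\gamma_n}$. Then $1\le\gamma_n\le9/8+o(1)$ and $L\le\log_2n=d^{\gamma_n-1}$. By symmetry, every generic table of resolution $1$ has $\operatorname{Var}G(\tilde f)=13/15$, and the common parts are uniformly $O_P(1)$. By Lemma~\ref{lem:approx} and Markov's inequality, w.h.p.\ at most $d^{\,2-15\gamma_n/13+o(1)}$ of these tables pass. There are $O(d)$ other tables of resolution $1$, and w.h.p.\ none of them passes, since $dp^*\to0$. Hence
\[
LM_2\le d^{\,2-2\gamma_n/13+o(1)}\le d^{\,24/13+o(1)} .
\]

The table verifies the conditions of Lemma~\ref{lem:second}, and $\Sigma\theta>(1.0614,\,1.3592)'$. Thus w.h.p.\ some $v$ has $G(f_v)\ge1.0614\,u$ and $G(g_v)\ge1.3592\,u$. Since $1.0614^2>9/8$, the first table passes and the second is tested. Since $1.3592^2>1.847>24/13$, we conclude that $LM_2P_2\to0$ in probability.\hfill$\square$

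\end{document}
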